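# A Short Proof of the Generalization Bound for Multi-Dividing Ontology Learning in the Two-Sample Setting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Zhu and Hua bounded the excess risk of two-sample multi-dividing ontology learning under the AUC criterion, for a VC-major function space and a distribution giving every combination of rate and group probability at least $\varepsilon$. Their proof estimates ratios of $U$-statistics. We give a shorter proof under the same assumptions. A deterministic argument bounds the excess risk by a multiple of one sum of ordinary empirical deviations, and a single concentration step controls that sum. No $U$-statistic inequality or separate estimate of the group sizes is needed. The resulting bound has an explicit constant and no remainder term.

**INDEX TERMS** Multi-dividing ontology learning, AUC, Kolmogorov distance, VC-major class.

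## I. INTRODUCTION

An ontology organizes the concepts of a field as the vertices of a graph. Ontology learning assigns a real score to each vertex so that similar concepts receive close scores. In the multi-dividing framework the vertices fall into $k$ ordered classes, called rates, and a scoring function is judged by how well it reproduces their order.

The usual measure of this is the area under the ROC curve (AUC), whose statistical behavior is well studied. Agarwal *et al.* [1] obtained generalization bounds by fixing the labels and using bounded differences. Clémençon *et al.* [2] analyzed ranking through $U$-processes. Vogel *et al.* [3, Theorem 2] treated two classes with a penalty on the AUC gap between two groups. Zhu and Hua [4, Theorem 1] gave a bound of the same form for $k$ rates, which is the theorem reproved here. The arguments of [3] and [4] are the only earlier proofs of these bounds known to us. Both write each empirical AUC as a ratio of $U$-statistics and estimate the numerator and denominator separately.

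Our proof draws on a different line of work. Birnbaum [5] and Birnbaum and McCarty [6] bounded the error of a single Mann–Whitney estimate by two Kolmogorov–Smirnov statistics. Kumagai *et al.* [7] recently used uniform convergence over threshold sets to study a partial AUC. Balsubramani *et al.* [8] studied uniform convergence of empirical conditional probabilities, and noted that a crude version already follows from the classical VC theorem.

In this article we combine Birnbaum's inequality with such a crude estimate. Neither ingredient is new. Our contribution is the observation that together they give the whole theorem of [4] while removing its $U$-statistic analysis.

## II. SETTING OF THE ONTOLOGY ALGORITHM

### A. ONTOLOGY FUNCTIONS AND SAMPLES

Let $V$ be the vertex space and $\mathcal F$ a nonempty space of ontology functions $f:V\to\mathbb R$. Let $(v,Y,Z)$ be a random vertex together with its rate $Y\in\{1,\dots,k\}$, where $k\ge2$, and its group $Z\in\{0,1\}$.

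The sample $S$ consists of independent pairs $(v_i^a,z_i^a)$, for $1\le a\le k$ and $1\le i\le n_a$. Each $(v_i^a,z_i^a)$ has the law of $(v,Z)$ given $Y=a$. Put $n_{\min}=\min_a n_a\ge1$. An i.i.d. sample of triples $(v,Y,Z)$ has this form conditionally on its rates, so that model is also covered whenever every rate is observed. As usual, the functions and suprema below are assumed measurable.

### B. THE MULTI-DIVIDING AUC MEASURE

For independent real random variables $X,X'$ with distribution functions $F,G$, write

$$A(F,G)=\mathbb P\{X>X'\}+\tfrac12\mathbb P\{X=X'\}.$$

Let $H_{f,a}(t)=\mathbb P\{f(v)\le t\mid Y=a\}$, and let $\widehat H_{f,a}$ be the empirical distribution function of $f(v_1^a),\dots,f(v_{n_a}^a)$. The expected and empirical criteria of [4] are

$$\mathrm{AUC}(f)=\sum_{a<b}A(H_{f,a},H_{f,b}),\qquad 
\widehat{\mathrm{AUC}}(f)=\sum_{a<b}A(\widehat H_{f,a},\widehat H_{f,b}).\tag{1}$$

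We write $\mathrm I(\cdot)$ for an indicator and $\|\cdot\|$ for the supremum norm of a function on $\mathbb R$.

## III. THEORETICAL ANALYSIS IN THE TWO-SAMPLE SETTING

Let $H^z_{f,a}(t)=\mathbb P\{f(v)\le t\mid Y=a,Z=z\}$. Let $n_a^z$ be the number of sample points of rate $a$ in group $z$, and let $\widehat H^z_{f,a}$ be the empirical distribution function of their scores. Substituting these functions in (1) defines $\mathrm{AUC}^z(f)$ and $\widehat{\mathrm{AUC}}^z(f)$. If $n_a^z=0$, the undefined summands may be given any values in $[0,1]$.

For $\lambda>0$, the objective and its empirical version are

$$R_\lambda(f)=\mathrm{AUC}(f)-\lambda\big|\mathrm{AUC}^0(f)-\mathrm{AUC}^1(f)\big|,$$

$$\widehat R_\lambda(f,S)=\widehat{\mathrm{AUC}}(f)-\lambda\big|\widehat{\mathrm{AUC}}^0(f)-\widehat{\mathrm{AUC}}^1(f)\big|.$$

As in [4], let $f^*_\lambda$ and $\widehat f_{\lambda,S}$ be their respective maximizers over $\mathcal F$. The space $\mathcal F$ is *VC-major with dimension* $\Gamma$ if the sets $\{f>t\}$, for $f\in\mathcal F$ and $t\in\mathbb R$, form a class of VC-dimension $\Gamma$. Varying $t$ shatters any single point, so $\Gamma\ge1$.

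We use two textbook inequalities.

*VC inequality* [9], [10]. Let $\widehat P$ be the empirical measure of $m$ independent draws from $P$. If a class of sets $\mathcal W$ has VC-dimension at most $\Gamma$, where $\Gamma\ge1$, then

$$\mathbb E\sup_{W\in\mathcal W}|\widehat P(W)-P(W)|\le32\sqrt{\frac{\Gamma}{2m}}.\tag{2}$$

The Appendix gives the standard proof with this constant.

*McDiarmid's inequality* [11]. Let $D$ be a function of independent variables such that changing the $i$th variable changes $D$ by at most $c_i$. Then, with probability at least $1-\delta$,

$$D\le\mathbb ED+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_i c_i^2}.\tag{3}$$

**Theorem 1:** *Let $\mathcal F$ be VC-major with finite dimension $\Gamma$, and suppose that $\mathbb P\{Y=a,Z=z\}\ge\varepsilon>0$ for all $a$ and $z$. For $\delta\in(0,1)$, put*

$$\beta=32\sqrt{\frac{\Gamma}{2n_{\min}}}+\sqrt{\frac{\log(1/\delta)}{2kn_{\min}}}.$$

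*Then, with probability at least $1-\delta$,*

$$R_\lambda(f^*_\lambda)-R_\lambda(\widehat f_{\lambda,S})\le8\binom k2\Big(1+\frac{2\lambda}{\varepsilon}\Big)\beta.\tag{4}$$

*In particular, on the same event and with $C=32$,*

$$\begin{aligned}\varepsilon^2\big(R_\lambda(f^*_\lambda)-R_\lambda(\widehat f_{\lambda,S})\big)\le{}&C\binom k2\sqrt{\frac{\Gamma}{2n_{\min}}}\Big(4\lambda+\frac12\Big)\\&+\binom k2\sqrt{\frac{\log(13/\delta)}{2n_{\min}-1}}\big(4\lambda+(4\lambda+2)\varepsilon\big).\end{aligned}\tag{5}$$

Inequality (5) is the bound of [4] without its remainder $O\big(\binom k2/(2n_{\min})\big)$. The parentheses in the statement printed there leave unclear whether $C$ also multiplies the second term. We prove the stronger reading, in which it does not.

**Proof of Theorem 1.** We have

$$A(F,G)=\int\frac{G(t-)+G(t)}2\,dF(t)=1-A(G,F).$$

The integral shows that $A$ is 1-Lipschitz in its second argument, and the last equality gives the same for its first. This yields Birnbaum's inequality, with ties allowed:

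$$|A(F',G')-A(F,G)|\le\|F'-F\|+\|G'-G\|.\tag{6}$$

Now define

$$M^z_{f,a}(t)=\mathbb P\{f(v)\le t,\ Z=z\mid Y=a\},\qquad
\widehat M^z_{f,a}(t)=\frac1{n_a}\sum_{i=1}^{n_a}\mathrm I\big(f(v_i^a)\le t,\ z_i^a=z\big),$$

$$D_a^z=\sup_{f\in\mathcal F}\|\widehat M^z_{f,a}-M^z_{f,a}\|,\qquad D=\sum_{a=1}^k(D_a^0+D_a^1).$$

We first bound the excess risk by a multiple of $D$, for every sample. Since $H_{f,a}=M^0_{f,a}+M^1_{f,a}$, and likewise for the empirical versions, (6) gives

$$\big|A(\widehat H_{f,a},\widehat H_{f,b})-A(H_{f,a},H_{f,b})\big|\le D_a^0+D_a^1+D_b^0+D_b^1.\tag{7}$$

For the group terms, put $q=\mathbb P\{Z=z\mid Y=a\}\ge\varepsilon$ and $\widehat q=n_a^z/n_a$. Letting $t\to\infty$ in the definition of $D_a^z$ shows that $|\widehat q-q|\le D_a^z$. If $n_a^z>0$, then $M^z_{f,a}=qH^z_{f,a}$ and $\widehat M^z_{f,a}=\widehat q\,\widehat H^z_{f,a}$, so

$$q\big(\widehat H^z_{f,a}-H^z_{f,a}\big)=\big(\widehat M^z_{f,a}-M^z_{f,a}\big)+(q-\widehat q)\widehat H^z_{f,a}.$$

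Each of the two terms on the right has norm at most $D_a^z$. Hence (6) gives

$$\big|A(\widehat H^z_{f,a},\widehat H^z_{f,b})-A(H^z_{f,a},H^z_{f,b})\big|\le\frac2\varepsilon(D_a^z+D_b^z).\tag{8}$$

If $n_a^z=0$, then $D_a^z\ge q\ge\varepsilon$, and (8) still holds because its left side is at most 1. The same applies if $n_b^z=0$.

Sum (7) and (8) over $a<b$. Each rate lies in $k-1$ pairs, so the triangle inequality bounds $|\widehat R_\lambda(f,S)-R_\lambda(f)|$ by $(k-1)(1+2\lambda/\varepsilon)D$ for every $f\in\mathcal F$. Since $\widehat R_\lambda(f^*_\lambda,S)\le\widehat R_\lambda(\widehat f_{\lambda,S},S)$, it follows that

$$R_\lambda(f^*_\lambda)-R_\lambda(\widehat f_{\lambda,S})\le2(k-1)\Big(1+\frac{2\lambda}\varepsilon\Big)D.\tag{9}$$

It remains to bound $D$. Each $D_a^z$ is the empirical deviation of $n_a$ i.i.d. points over the sets $\{f\le t\}\times\{z\}$. These sets have VC-dimension $\Gamma$, because a shattered set must lie in $V\times\{z\}$ and taking complements in $V$ preserves shattering. By (2),

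$$\mathbb ED\le2k\cdot32\sqrt{\frac{\Gamma}{2n_{\min}}}.$$

Changing one point of rate $a$ changes $D$ by at most $2/n_a$. The squares of these bounds sum to $\sum_a4/n_a\le4k/n_{\min}$. By (3), with probability at least $1-\delta$,

$$D\le\mathbb ED+\sqrt{\frac{2k\log(1/\delta)}{n_{\min}}}\le2k\beta.$$

Substituting in (9) proves (4).

Finally, the $2k$ events $\{Y=a,Z=z\}$ are disjoint, so $\varepsilon\le1/4$. Therefore

$$8\varepsilon^2\Big(1+\frac{2\lambda}\varepsilon\Big)=4\varepsilon(4\lambda+2\varepsilon)\le4\lambda+2\varepsilon\le\min\Big\{4\lambda+\frac12,\ 4\lambda+(4\lambda+2)\varepsilon\Big\}.$$

The second term of $\beta$ is at most $\sqrt{\log(13/\delta)/(2n_{\min}-1)}$, so multiplying (4) by $\varepsilon^2$ gives (5). □

## IV. CONCLUSION AND DISCUSSION

We have reduced the two-sample bound to the deterministic inequality (9) and one concentration step. By comparison, for each pair of rates the proof in [4] uses three $U$-process bounds, five estimates of sample proportions and second-order expansions of the random denominators, all joined by a union bound. The $U$-process bound it quotes is itself derived from VC and bounded-difference estimates like (2) and (3), after a reduction to sums of independent variables [2]. The saving therefore does not come from a stronger citation. It comes from using (6) to separate the two rates before any probability is estimated. The error in a group proportion is then just the limit $t\to\infty$ of a deviation that is already controlled.

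The argument also applies to the logistic surrogate, whose analysis was left open in [4]. Put $\sigma(x)=1/(1+e^{-x})$ and $A_\sigma(F,G)=\mathbb E\,\sigma(X-X')$. If $\xi$ is independent of $(X,X')$ and has distribution function $\sigma$, then

$$A_\sigma(F,G)=\mathbb E\,G(X-\xi)=1-A_\sigma(G,F),$$

so $A_\sigma$ satisfies (6). Our proof used only (6) and $0\le A\le1$. Theorem 1 thus holds, with the same assumptions and constants, when $A_\sigma$ replaces $A$ in both the expected and the empirical objective. This controls the excess surrogate risk, but it does not compare that risk with the original AUC objective. We also make no claim that the dependence on $\varepsilon$ in (4) is optimal.

## APPENDIX: THE CLASSICAL INEQUALITY (2)

The following is Dudley's packing and chaining argument [9]. A reader content with an unspecified universal constant, as in [4], can skip it. Let $\eta=(\eta_1,\dots,\eta_m)$ be independent uniform signs, and let $T\subseteq\{0,1\}^m$ be the set of patterns that $\mathcal W$ induces on the sample. We use three elementary facts (see [10]).

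- *Symmetrization.* The left side of (2) is at most $\frac2m\mathbb E\max_{u\in T}|\langle\eta,u\rangle|$.
- *Sauer's lemma.* On any list of $s\ge\Gamma$ coordinates, $T$ has at most $(es/\Gamma)^\Gamma$ patterns.
- *Finite maxima.* For at most $L$ vectors $w$ of Euclidean length at most $r$, we have $\mathbb E\max_w|\langle\eta,w\rangle|\le r\sqrt{2\log(2L)}$.

Fix the sample. Put $N_0=\{0\}$. For $j\ge1$, let $N_j$ be a maximal subset of $T$ whose pairwise Euclidean distances exceed $2^{-j}\sqrt m$.

We claim that $|N_j|<L_j:=256^{j\Gamma}$. Otherwise, take $L_j$ points of $N_j$ and draw $s=64^j\Gamma$ coordinates independently and uniformly. Any two of the points differ in more than $4^{-j}m$ coordinates. Thus the probability that some two agree on all drawn coordinates is at most

$$L_j^2e^{-s4^{-j}}=2^{16j\Gamma}e^{-16^j\Gamma}<1.$$

Some list of $s$ coordinates therefore carries $L_j>(e\,64^j)^\Gamma$ patterns, contradicting Sauer's lemma.

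Link each point of $N_j$ to a nearest point of $N_{j-1}$. There are fewer than $L_j$ such links, each of length at most $2^{1-j}\sqrt m$. Since $N_j=T$ for large $j$, every $u\in T$ is a sum of link vectors, at most one from each level. Using $2\log(2L_j)\le16j\Gamma$, we get

$$\mathbb E_\eta\max_{u\in T}|\langle\eta,u\rangle|\le8\sqrt{m\Gamma}\sum_{j\ge1}2^{-j}\sqrt j\le8\sqrt{2m\Gamma}.$$

The last step is Jensen's inequality with $\sum_{j\ge1}j2^{-j}=2$. Symmetrization now gives (2). □
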